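\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.1in]{geometry}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\X}{\mathcal X}
\newcommand{\D}{\mathcal D}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\hat}{\widehat}

\begin{document}

\title{Optimal Dimension-Free Rates for Average Treatment Effect Inference without Debiasing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The simplest machine learning estimate of the average treatment effect (ATE) fits the outcome regressions and averages their difference. For classical smoothers, undersmoothing makes this estimate root-$n$ consistent. We show that no such remedy exists in the hierarchical interaction models used to justify deep neural networks, and we find the best rate over all regression learners that do not see the population being averaged over. With $p$ covariates, smoothness $s\ge1$ and interaction order $d\le 2s$, this rate is $n^{-1/2}+\min\{n^{-s/p},n^{-2s/(4s+\kappa)}\}$ up to logarithmic factors. Here $\kappa=d$ for multi-index models, and $\kappa=d(1+1/s)$ for deeper compositions with $p\ge2d$. Imputation therefore loses a power of $n$ whenever $p>2s$, although a debiased estimate is root-$n$ consistent in every dimension when $d<2s$. The cause is a jump in the bias--variance trade-off: below a critical bias, the variance of every regression estimate is governed by $p$ instead of $d$. We also determine the least unbalanced sample split that permits normal inference in high dimension. In sufficiently deep models, every learner fails below this threshold at a single fixed distribution.
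\end{abstract}

\textit{Running title}: ATE without debiasing

\section{Introduction}\label{sec:intro}

Under unconfoundedness and overlap, the average treatment effect (ATE) is the mean difference of two regression functions. Regression imputation estimates the two functions and averages the fitted difference. It needs no propensity score, and one fit can be reused for many populations. For series estimates on a prespecified basis, it is known to attain the root-$n$ rate once the regression is undersmoothed; see \cite{Newey,CHT} and, for a recent account, \cite{HanDing}.

With many covariates, a prespecified basis suffers from the curse of dimensionality. Deep neural networks (DNNs) avoid it when the regression function is a composition of $s$-smooth functions of $d$ arguments \cite{BK,SH}. The standard way to use such fits for inference is to debias them with propensity scores or balancing weights \cite{DML,FLM,HW}; see \cite{GYCF,Gu} for the latest refinements. These works show that debiasing is sufficient. They leave open whether it is necessary, since a larger or differently trained network might remove the bias in the way a larger basis does.

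Du, Fan, Lv, Sun and Vossler \cite{Du} studied DNN imputation in this compositional model, assuming nothing about the propensity score beyond overlap. They obtained the dimension-free rate $n^{-s/(2s+d)}$, up to logarithms. They also obtained asymptotic normality when the learning sample has size $n_2^\gamma$, where $n_2$ is the size of the inference sample and $\gamma>1+d/(2s)$. They identified bias as the obstacle to doing better.

This paper determines how much of that bias can be removed. We allow every learner that does not see the population over which its predictions will be averaged. This covers separate fits in the two treatment arms, and joint fits that are carried to a new population, whatever the architecture, tuning or training algorithm. The optimal rate is, up to logarithms,
\[
n^{-1/2}+\min\big\{n^{-s/p},\,n^{-2s/(4s+\kappa)}\big\},
\]
where $\kappa=d$ for multi-index models and $\kappa=d(1+1/s)$ for deeper compositions. Three conclusions follow.

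First, debiasing is necessary. Imputation reaches the exponent $1/2$ if and only if $p\le2s$, which is the condition one would have without any compositional structure. Second, the rate in \cite{Du} can be improved by a power of $n$, except for deep Lipschitz compositions, where its exponent is optimal in high dimension. The improvement comes from selecting features at a signal detection rate, which is faster than the estimation rate, and refitting the last layer on fresh data. Third, when $p>4s$ the critical splitting exponent is exactly $1+\kappa/(4s)$.

The closest earlier results concern the limits of plugging in. Bickel and Ritov \cite{BR} showed that an estimate with the optimal nonparametric rate cannot be efficient for all bounded linear functionals. Undersmoothing escapes their theorem by giving up that rate, whereas our lower bound does not even require consistency. Derumigny and Schmidt-Hieber \cite{DS} gave general bias--variance inequalities, with applications to smoothness classes and sparse models. In sparse models they found a polynomial increase of the variance just below the estimation rate. Here the increase occurs at a rate that is in general faster, and it restores the ambient dimension. McGrath and Mukherjee \cite{MM} analyzed the tuning of particular plug-in estimates over H\"older classes. Positive results for undersmoothed or refitted learners \cite{vdL,QLC} assume other function classes or approximability of the representer of the functional. The target-independent predictors of \cite{Kim} require the covariate shift to lie near a given class. To our knowledge, the optimal rate over all learners was not known for any compositional model, including the single-index model.

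Section \ref{sec:model} gives the model and the learner. Section \ref{sec:theory} states the results, and Section \ref{sec:disc} discusses their scope. Appendix \ref{app:A} proves the results from four lemmas, which are proved in Appendix \ref{app:B}.

\subsection{Notation}

Let $\X=[0,1]^p$ and $L=\log n$, with $n$ sufficiently large throughout. Positive constants $c,C$ may change from line to line and may depend on the fixed model parameters, including $p$. As in \cite{Du}, ``dimension-free'' refers to the exponent of $n$. We write $a\lessapprox b$ if $a\le CL^Cb$, and $a\approx b$ if also $b\lessapprox a$. For vectors, $\|\cdot\|$ is the Euclidean norm. For functions, $\ip{\cdot}{\cdot}_\mu$ and $\|\cdot\|_\mu$ refer to $L_2(\mu)$, and the subscript is dropped for Lebesgue measure on $\X$. The H\"older norm $\|g\|_{\mathcal C^s}$ is the sum of the suprema of the derivatives of order at most $\lceil s\rceil-1$ and the H\"older constants, with exponent $s+1-\lceil s\rceil$, of the highest of them. Entropy means the logarithm of a covering number in supremum norm. Nets are chosen inside the class they cover.

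\section{ATE inference using regression imputation}\label{sec:model}

\subsection{Model setting}

We use the generalized hierarchical interaction model of \cite{BK,Du}, with its bounds made explicit. Our $d$ is their $p^*$.

\begin{definition}
Let $\mathcal S=\{g:\R^d\to\R:\|g\|_{\mathcal C^s}\le C_0\}$, and define recursively
\begin{align*}
\M_0&=\big\{x\mapsto g(\mathbf a_1^\top x,\ldots,\mathbf a_d^\top x):g\in\mathcal S,\ \|\mathbf a_i\|_\infty\le C_0\big\},\\
\M_l&=\Big\{\sum_{k=1}^K g_k(f_{1k},\ldots,f_{dk}):g_k\in\mathcal S,\ f_{ik}\in\M_{l-1}\Big\}.
\end{align*}
The class $\M=\M_l$ is \emph{deep} if $d\ge2$ and $l\ge1$, or if $K\ge2$ and $l\ge2$. Otherwise it is \emph{shallow}.
\end{definition}

We take $C_0\ge2$ so large that the function $z_1$, and for $d\ge2$ also $z_1+z_2$ and $z_1z_2$, agree on $[-4,4]^d$ with functions of norm at most $C_0-1$. In particular, a member of $\M_l$ that is bounded by $4$ on $\X$ also belongs to $\M_{l+1}$. All members of $\M$ are bounded by $B=KC_0$.

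Let $\mathcal P$ be the set of laws of $(X,T,Y)$ for which $X\in\X$, $T\in\{0,1\}$, and
\begin{equation}\label{model}
Y=m_T(X)+\varepsilon,\qquad m_0,m_1\in\M,\qquad \delta\le e(X):=\mathbb P(T=1\mid X)\le1-\delta .
\end{equation}
Here $\delta\in(0,1/3]$ is fixed. The error is independent of $(X,T)$, has mean zero, and satisfies $\E\exp(\varepsilon^2/4)\le2$. Its law and its variance $\sigma^2$ are unknown. The covariate law $P_X$ and the propensity score $e$ are unknown and otherwise arbitrary. Under unconfoundedness, the ATE is $\int(m_1-m_0)\,dP_X$.

\subsection{Imputation estimates}

Let $\D_1$ be a learning sample of size $n$, and let $\D_2$ be an independent sample of $n_2$ covariate vectors from a law $P_X'$. Given fits $\hat m_0,\hat m_1$ computed from $\D_1$, the imputation estimate and its target are
\[
\hat\tau=\frac1{n_2}\sum_{i\in\D_2}\{\hat m_1(X_i)-\hat m_0(X_i)\},\qquad \tau=\int(m_1-m_0)\,dP_X' .
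\]
All our theorems on $\hat\tau$ hold in each of the following settings.
\begin{itemize}
\item[I.] \emph{Separate fits, same population.} Each $\hat m_t$ is an arbitrary function of $n$ and the pairs $(X_i,Y_i)$ in $\D_1$ with $T_i=t$, and $P_X'=P_X$.
\item[II.] \emph{Joint fit, new population.} The pair $(\hat m_0,\hat m_1)$ is an arbitrary function of $\D_1$, and $P_X'$ is unknown with $1/2\le dP_X'/dP_X\le2$. In this setting a member of $\mathcal P$ includes the choice of $P_X'$.
\end{itemize}
Some restriction of this kind is needed. A joint fit that serves only one known purpose can reproduce any estimate $\tilde\tau$ by setting $\hat m_t\equiv t\tilde\tau$, and then imputation is not a distinct method.

Following \cite{BK,Du}, we call the fits \emph{truncated} if $|\hat m_t|\le C_1\log n$ for a fixed $C_1$. With $n_2=n$, the optimal imputation risk is
\[
R_n=\inf_{\text{truncated fits}}\ \sup_{\mathcal P}\ \{\E(\hat\tau-\tau)^2\}^{1/2}.
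\]

\subsection{A learner based on selection and refitting}\label{sec:learner}

\begin{definition}
Let $\mathcal L_1,\ldots,\mathcal L_N$ be finite families, where $\mathcal L_j$ consists of maps from $\X$ to the unit ball of $\R^{k_j}$. Put $H_j=1+\log|\mathcal L_j|$. The associated \emph{dictionary} is
$\mathcal L=\{N^{-1/2}(\phi_1,\ldots,\phi_N):\phi_j\in\mathcal L_j\}$.
\end{definition}

The learner is applied in each arm. We describe it for a regression sample of size $2n$, a dictionary $\mathcal L$ and a penalty $\lambda$. On the first half of the sample, let $\mathbf Y$ be the response vector, let $G_\Phi=(\Phi(X_i)^\top\Phi(X_{i'}))_{i,i'\le n}$, and select
\begin{equation}\label{select}
\hat\Phi\in\arg\min_{\Phi\in\mathcal L}\frac{\mathbf Y^\top A_\Phi\mathbf Y}{\tr A_\Phi},\qquad A_\Phi=\Big(I+\frac{G_\Phi}{n\lambda}\Big)^{-1}.
\end{equation}
As in generalized cross-validation \cite{CW}, normalizing by a trace removes the need to know $\sigma^2$. On the second half, compute
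\begin{equation}\label{refit}
\hat\theta=\arg\min_\theta\Big\{\frac1n\sum_{i=n+1}^{2n}\big(Y_i-\theta^\top\hat\Phi(X_i)\big)^2+\lambda\|\theta\|^2\Big\}.
\end{equation}
The fit $\hat m$ is $\hat\theta^\top\hat\Phi$ clipped to $[-B-1,B+1]$.

\section{Optimal rates and asymptotic distributions}\label{sec:theory}

\begin{condition}\label{cond}
We have $s\ge1$ and $d\le\min\{2s,p\}$. If $\M$ is deep, then $p\ge2d$.
\end{condition}

Condition \ref{cond} is assumed from now on. It includes the range $d<2s$ in which \cite{Du} prove normality of their doubly robust estimate. Define
\begin{equation}\label{rate}
\kappa=\begin{cases}d,&\M\text{ shallow},\\ d(1+1/s),&\M\text{ deep},\end{cases}
\qquad r_n=n^{-2s/(4s+\kappa)} .
\end{equation}
Note that $\kappa\le2d\le4s$. We begin with the benchmark, which follows from the known minimax balancing argument \cite{HW}.

\begin{proposition}\label{prop:bench}
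If $d<2s$, then for every $p$ there is a weighting estimate of $\int(m_1-m_0)\,dP_X$ whose root mean squared error is at most $Cn^{-1/2}$ uniformly over $\mathcal P$.
\end{proposition}

\subsection{The optimal rate of imputation}

The first step is an approximation result. Its point is that families of high dimension have few members, while families with many members have low dimension.

\begin{proposition}\label{prop:dict}
There is a dictionary with $N\le CL$, $k_j\le Cr_n^{-d/s}$ and
\begin{equation}\label{budget}
\max_j\big(\sqrt{k_jH_j}+H_j\big)\lessapprox nr_n^2
\end{equation}
such that every $m\in\M$ satisfies $\|m-\theta^\top\Phi\|_\infty\lessapprox r_n$ for some $\Phi\in\mathcal L$ and some $\theta$ with $\|\theta\|\lessapprox1$.
\end{proposition}

\begin{proposition}\label{prop:learn}
Suppose that $Y=m(X)+\varepsilon$, where $m\in\M$, the error is as in \eqref{model}, and $X$ has an arbitrary law $\mu$ on $\X$. With the dictionary of Proposition \ref{prop:dict} and $\lambda=r_n^2$, the learner of Section \ref{sec:learner} satisfies, for every $w\in L_2(\mu)$,
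\begin{equation}\label{weak}
\E\ip{\hat m-m}{w}_\mu^2\lessapprox r_n^2\|w\|_\mu^2,\qquad \E\|\hat m-m\|_\mu^2\lessapprox r_n^{-d/s}/n .
\end{equation}
With another dictionary and penalty, the first bound holds with $n^{-1/2}+n^{-s/p}$ in place of $r_n$.
\end{proposition}

Our main result shows that the better of these two learners is optimal.

\begin{theorem}\label{thm:rate}
In both settings,
\[
R_n\approx n^{-1/2}+\min\{n^{-s/p},r_n\}.
\]
If $p>2s$ and the fits are bounded by an arbitrary finite constant depending on $n$, the worst-case root mean squared error is still $\gtrapprox\min\{n^{-2s/(2s+p)},r_n\}$.
\end{theorem}

When $p>2s$, both lower bounds exceed $n^{-1/2}$ by a power of $n$. The requirement $p\ge2d$ is used only for the lower bounds in the deep case. Without it they hold with $\kappa=d$, so the threshold $p=2s$ applies to every class with $s\ge1$ and $d\le\min\{2s,p\}$. The obstruction is not large entropy, since $\M$ is a Donsker class when $d<2s$. The next theorem identifies its source.

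\begin{theorem}\label{thm:jump}
Consider regression with $n$ observations, uniform design, standard normal errors and $m\in\M$.
\begin{itemize}
\item[(i)] There is an estimate with $\sup_m\|\E_m\hat m-m\|\lessapprox r_n$ and $\sup_m\E_m\|\hat m-m\|^2\lessapprox r_n^{-d/s}/n$.
\item[(ii)] Let $n^{-1}\le b\le r_nL^{-6}$. Every estimate with $\sup_m\|\E_m\hat m-m\|\le b$ satisfies
\[
\E_0\|\hat m-\E_0\hat m\|^2\gtrapprox\min\{b^{-p/s}/n,\ n\}.
\]
\end{itemize}
\end{theorem}

Bias $r_n$ thus costs the variance of a $d$-dimensional smoother. Reducing it by a further logarithmic factor costs the variance of a $p$-dimensional smoother, or a variance of order $n$ if that is smaller.

\subsection{The optimal sample split for asymptotic normality}

\begin{theorem}\label{thm:split}
Let $n_2=\lfloor n^{1/\gamma}\rfloor$ with $\gamma\ge1$, and put $\gamma^*=1+\kappa/(4s)$. The following hold in both settings.
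\begin{itemize}
\item[(i)] If $\gamma>\gamma^*$, the first learner of Proposition \ref{prop:learn} gives, uniformly over $\mathcal P$,
\[
\sqrt{n_2}(\hat\tau-\tau)=\frac1{\sqrt{n_2}}\sum_{i\in\D_2}\{m_1(X_i)-m_0(X_i)-\tau\}+o_P(1).
\]
In particular, the limit law at each distribution is $N(0,\Var_{P_X'}(m_1-m_0))$.
\item[(ii)] If $\gamma<\gamma^*$ and $p>4s$, every sequence of truncated fits satisfies
\[
\liminf_{n\to\infty}\ \sup_{\mathcal P}\ \mathbb P\big(|\hat\tau-\tau|\ge r_nL^{-7}\big)\ge1/4 .
\]
\item[(iii)] Suppose in addition to the assumptions of (ii) that $d\ge2$ and $l\ge\log_2p+5$. For every sequence of truncated fits, there is one member of $\mathcal P$, not depending on $n$, under which
\[
\limsup_{n\to\infty}\ \mathbb P\big(|\hat\tau-\tau|\ge r_nL^{-7}\big)\ge1/4 .
\]
\end{itemize}
\end{theorem}

Since $r_n=n^{-1/(2\gamma^*)}$, the sequence $\sqrt{n_2}(\hat\tau-\tau)$ in part (iii) is not tight and has no limit law. For deep classes with $s=1$, $\gamma^*$ equals the exponent in \cite{Du}. In all other cases it is smaller. Table \ref{tab} gives an example.

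\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
Estimate & Rate & Critical $\gamma$\\
\midrule
DNN imputation, bound in \cite{Du} & $n^{-1/3}$ & $3/2$\\
Optimal imputation, deep class & $n^{-4/11}$ & $11/8$\\
Optimal imputation, shallow class & $n^{-2/5}$ & $5/4$\\
Debiased estimate & $n^{-1/2}$ & no split needed\\
\bottomrule
\end{tabular}
\caption{Rates up to logarithms for $s=d=2$ and any $p\ge9$.}\label{tab}
\end{table}

\section{Discussions}\label{sec:disc}

A learner that adapts to compositional structure must find the relevant features in its own data. Features carrying a signal smaller than $r_n$ cannot be found, and there are too many candidates to fit them all. The target population may nevertheless be shifted along exactly those features. Debiasing succeeds because it looks at that shift.

The results have several limits. The lower bounds cover the joint network of \cite{Du} in Setting II, and its arm-by-arm version in Setting I. They do not cover that joint network when it is averaged only over the study population. Our learner uses the model parameters and the independence of the errors. It also requires an exhaustive search, so it shows what is statistically attainable and is not offered as a practical algorithm. We have not determined the logarithmic factors or the optimal rate when $d>2s$.

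\appendix

\section{Proofs of main results}\label{app:A}

We use two standard facts; see, for example, \cite[Chapter 4]{GN}.

\emph{Entropy.} On a bounded cube in $\R^d$, a H\"older ball of order $s'>0$ has entropy at most $Ct^{-d/s'}$ at scale $t\le1$. Members of $\mathcal S$ are Lipschitz, so by induction $\M_l$ has entropy at most $Ct^{-d/s}$.

\emph{Wavelet expansion.} Let $0<r\le\eta\le1$ and let $Z\subset\R^d$ be a bounded cube. Suppose that $\|g\|_{\mathcal C^s}\le C$, and that $|g|\le C\eta$ on a sufficiently large fixed neighborhood of $Z$. Put $a_j=\eta2^{-js}$ for those $j\ge0$ with $a_j\ge r$. Then on $Z$
\begin{equation}\label{wave}
g=\sum_j\theta_j^\top\psi_j+O(r),\qquad\|\theta_j\|_\infty\le Ca_j .
\end{equation}
Here $\psi_j$ does not depend on $g$, has at most $Ca_j^{-d/s}$ coordinates, and satisfies $\|\psi_j(z)\|_1\le1$ and $\|\psi_j(z)-\psi_j(z')\|_1\le Ca_j^{-1/s}\|z-z'\|$. One takes for $\psi_j$ the compactly supported, sufficiently regular wavelets at spatial scale $a_j^{1/s}$, with the scaling functions added when $j=0$.

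\subsection{Proof of Proposition \ref{prop:bench}}

Choose $\omega\in[0,1/\delta]^n$ to minimize $I(\omega)=\sup_{f\in\M}|n^{-1}\sum_i(T_i\omega_i-1)f(X_i)|$. Then
\[
\Big|\frac1n\sum_iT_i\omega_iY_i-\E m_1(X)\Big|\le I(\omega)+\Big|\frac1n\sum_iT_i\omega_i\varepsilon_i\Big|+\Big|\frac1n\sum_im_1(X_i)-\E m_1(X)\Big| .
\]
The weights are bounded and independent of the errors, so the last two terms have $L_2$ norm $O(n^{-1/2})$. The first term is at most its value at $\omega_i=1/e(X_i)$. That value is the supremum of a centered empirical process over a bounded class with entropy $Ct^{-d/s}$. Since $d<2s$, Dudley's inequality bounds its $L_2$ norm by $Cn^{-1/2}$. The control arm is treated in the same way. \qed

\subsection{Proof of Proposition \ref{prop:dict}}

Approximating a composition by linear spaces indexed by a net for the inner function is an idea of \cite{BB}. To obtain \eqref{budget}, we use a different net at each scale and linearize the coarse part of the outer function.

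Write $r=r_n$, $Q=nr^2=r^{-\kappa/(2s)}$ and $\eta=r^{\kappa/(2d)}$. Then $r\le\eta\le r^{1/2}$ and $\eta^{-d/s}=Q$. A \emph{block of amplitude} $a\in[r,\eta]$ is a finite family of maps $\phi:\X\to\R^k$ with
\[
\sup_x\|\phi(x)\|_1\le1,\qquad k\le Ca^{-d/s},\qquad \log(\text{cardinality})\lessapprox Q^2a^{d/s}.
\]
A \emph{term} of the block is a function $\theta^\top\phi$ with $\|\theta\|_\infty\le Ca$.

We claim that there are $O(L)$ blocks and a set $\mathcal F$ of uniformly bounded functions, with $\log|\mathcal F|\lessapprox Q$, such that every $m\in\M$ can be written as
\begin{equation}\label{claim}
m=m^\circ+(\text{a sum of one term from each block})+O(rL),\qquad m^\circ\in\mathcal F .
\end{equation}
This implies the proposition. Indeed, $1\le Q^2a^{d/s}\le Q$, so each block satisfies \eqref{budget}. So does $\mathcal F$, viewed after rescaling as a family with $k=1$. The coefficients of each term satisfy $\|\theta\|^2\le Ca^{2-d/s}\le C$ because $d\le2s$. The claim is preserved under sums of boundedly many functions, so it suffices to treat one composition at a time.

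\emph{Level zero.} Let $m(x)=g(Ax)$. Choose $\tilde A$ from an $r$-net of matrices, of log-cardinality $O(L)$. Choose $\tilde g$ from an $\eta$-net of $\mathcal S$ on a large cube, of log-cardinality $O(Q)$. Put $m^\circ(x)=\tilde g(\tilde Ax)$ and apply \eqref{wave} to $g-\tilde g$. The families $\{x\mapsto\psi_j(\tilde Ax)\}$ are blocks, and \eqref{claim} follows for either value of $\kappa$.

This also settles the shallow case. If a shallow class has $l\ge1$, then $d=1$ and either $K=1$ or $l=1$. Its members are then sums of at most $K$ level-zero functions with a larger constant $C_0$.

\emph{Deep classes.} If $s=1$, then $\eta=r$, and we take for $\mathcal F$ an $r$-net of $\M$. Suppose that $s>1$, so that $\eta=r^{(s+1)/(2s)}$ and $Q^2=r^{-d/s-d/s^2}$. We use induction on the level. Consider $g(F)$ with $F=(f_1,\ldots,f_d)\in\M_{l-1}^d$, and choose $\tilde g$ and $\tilde F=(\tilde f_1,\ldots,\tilde f_d)$ from $\eta$-nets.

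By \eqref{wave}, $(g-\tilde g)(F)=\sum_j\theta_j^\top\psi_j(F)+O(r)$. In the $j$th summand, replace $F$ by an element of a net at scale $t_j=ra_j^{1/s-1}$. This changes the summand by at most $Ca_j^{1-1/s}t_j=Cr$. The net has log-cardinality at most
\[
Ct_j^{-d/s}=Cr^{-d/s}a_j^{-d/s^2}a_j^{d/s}\le CQ^2a_j^{d/s}.
\]
Each summand has therefore become a term of a block.

It remains to treat $\tilde g(F)$. Since $\eta^{\min(s,2)}\le r$, Taylor's formula gives
\[
\tilde g(F)=\tilde g(\tilde F)+\sum_{i=1}^dD_i\,(f_i-\tilde f_i)+O(r),\qquad D_i=(\partial_i\tilde g)(\tilde F).
\]
Insert the expansion \eqref{claim} of each $f_i$. The function
$m^\circ=\tilde g(\tilde F)+\sum_iD_i(f_i^\circ-\tilde f_i)$
ranges over a uniformly bounded set of log-cardinality $\lessapprox Q$. What is left consists of $O(L)$ products $D_i\,\theta^\top\phi$, where $\theta^\top\phi$ is a term of some amplitude $a$.

The class $\{(\partial_ig)(F):g\in\mathcal S,\ F\in\M_{l-1}^d\}$ has entropy at most $Ct^{-d/(s-1)}$. To see this, cover $\partial_ig$ at scale $t$ and $F$ at scale $t^{1/\min(1,s-1)}$, and use $s\min(1,s-1)\ge s-1$. Replace $D_i$ by an element $\tilde D$ of a net at scale $r/a$. The product changes by $O(r)$. The added log-cardinality is at most
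\[
C(a/r)^{d/(s-1)}\le CQ^2a^{d/s}.
\]
For the last inequality, note that the ratio of the left side to the right side increases with $a$, and that at $a=\eta$ it reads $r^{-d/(2s)}\le Q$. Hence the maps $\tilde D\phi$, divided by a constant, form a block of amplitude $a$. The total error is $O(rL)$, which completes the induction. \qed

\subsection{Proof of Proposition \ref{prop:learn}}

Define
\[
\mathcal J(\Phi)=\min_\theta\{\|m-\theta^\top\Phi\|_\mu^2+\lambda\|\theta\|^2\}.
\]
Lemma \ref{lem:select} gives $\E\mathcal J(\hat\Phi)\lessapprox r_n^2$. Apply Lemma \ref{lem:refit} conditionally on the first half of the sample. Since $\hat\Phi$ has $\lessapprox r_n^{-d/s}$ coordinates and $n^{-1}\le r_n^2\le r_n^{-d/s}/n$, this proves \eqref{weak}.

For the second learner, the chain rule shows that members of $\M$ have uniformly bounded $\mathcal C^s$ norms on $\R^p$. Apply \eqref{wave} in dimension $p$ with $\eta=1$ and $r=n^{-s/p}$. This gives a single map $\Phi$ with $O(n)$ coordinates such that $\|m-\theta^\top\Phi\|_\infty\le Cr$ and $\|\theta\|^2\lessapprox1+r^{2-p/s}=1+nr^2$. With $\lambda=L^2/n$, we get $\mathcal J(\Phi)\lessapprox n^{-1}+n^{-2s/p}$, and Lemma \ref{lem:refit} applies again. \qed

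\subsection{Proof of Theorem \ref{thm:rate}}\label{sec:pf1}

\emph{Upper bound.} Except with exponentially small probability, each arm contains at least $\delta n/2$ observations. Given the assignments, arm $t$ is a regression sample with design $\mu_t=P_{X\mid T=t}$, and $w_t=dP_X'/d\mu_t\le2/\delta$. Moreover,
\begin{equation}\label{condbias}
\E(\hat\tau\mid\D_1)-\tau=\ip{\hat m_1-m_1}{w_1}_{\mu_1}-\ip{\hat m_0-m_0}{w_0}_{\mu_0},
\end{equation}
and $\Var(\hat\tau\mid\D_1)\le C/n$. Now use the better of the two learners in Proposition \ref{prop:learn}.

\emph{Lower bound.} The bound $cn^{-1/2}$ follows by comparing two constant treatment effects. So let $p>2s$. Take $n^{-1}\le h\le r_nL^{-5}$, and draw $u$ from the prior $\pi$ of Section \ref{sec:prior} with $\chi\equiv1$. That prior is symmetric, and with $\bar u=u-\int u$ it satisfies
\[
hu\in\M,\qquad|u|\le L,\qquad\|\bar u\|^2\ge c_0>0 .
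\]
Put $\vartheta=1/(8L)$. For $\alpha,\beta\in\{0,1\}$, consider the model with standard normal errors, $\mathbb P(T=1)=1/2$, uniform covariates in the treated arm, and
\[
m_0=0,\qquad m_1=\alpha hu,\qquad dP_X'=(1+\beta\vartheta\bar u)\,dx .
\]
In Setting I, the control covariates have density $1+2\beta\vartheta\bar u$. Then $P_X=P_X'$ and $2/5\le e\le2/3$. In Setting II, the control covariates are uniform. All these models belong to $\mathcal P$.

Couple the four learning samples so that they share the assignments, the treated data do not depend on $\beta$, and the control data do not depend on $\alpha$. In Setting II, the control data are the same in all four. Let $\hat g=\hat m_1$ in Setting I and $\hat g=\hat m_1-\hat m_0$ in Setting II. In either case $\hat g=\hat g^{(\alpha)}$ does not depend on $\beta$. Define
\[
\hat f^{(\alpha)}=\hat g^{(\alpha)}-\int\hat g^{(\alpha)}-\E\Big[\hat g^{(0)}-\int\hat g^{(0)}\ \Big|\ T_1,\ldots,T_n\Big].
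\]
Let $\Delta_{\alpha\beta}$ be the value of $\E(\hat\tau\mid\D_1)-\tau$ in model $(\alpha,\beta)$. In Setting I, the contribution of the control fit does not depend on $\alpha$, so it cancels in the mixed difference. In both settings,
\begin{equation}\label{mixed}
\Delta_{11}-\Delta_{10}-\Delta_{01}+\Delta_{00}
=\vartheta\big\{\ip{\hat f^{(1)}}{u}-\ip{\hat f^{(0)}}{u}-h\|\bar u\|^2\big\}.
\end{equation}

The function $\hat f^{(0)}$ is independent of $u$, so its term has mean zero. The function $\hat f^{(1)}$ is computed from at most $n$ regression observations with uniform design, together with variables that are independent of those observations and of $u$. Hence Lemma \ref{lem:key} applies. Let $R$ be the worst-case root mean squared error, and put $v_0=\E\|\hat f^{(0)}\|^2$. Each $\E(\Delta_{\alpha\beta}\mid u)$ is a bias of $\hat\tau$, so taking expectations in \eqref{mixed} gives
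\begin{equation}\label{master}
4R\ge\vartheta h\Big[c_0-CL^C\big\{nv_0(h^{p/s}+n^{-2})\big\}^{1/2}\Big].
\end{equation}

For truncated fits, $v_0\le CL^2$. Take $h=L^{-A}\min\{n^{-s/p},r_n\}$ with $A$ a large constant. The bracket in \eqref{master} is then at least $c_0/2$, and $R\gtrapprox h$.

For the second assertion, work in model $(0,0)$. There $\Var(\hat\tau\mid\D_1)$ is $n^{-1}$ times the squared norm of $\hat m_1-\hat m_0-\int(\hat m_1-\hat m_0)$. In Setting I, the two fits are independent given the assignments. Thus in both settings $R^2\ge\E\Var(\hat\tau\mid\D_1)\ge v_0/n$. Take $h=L^{-A}\min\{n^{-2s/(2s+p)},r_n\}$. If $R>h$, there is nothing to prove. Otherwise
\[
nv_0(h^{p/s}+n^{-2})\le n^2h^{2+p/s}+h^2\le2L^{-2A},
\]
and \eqref{master} again gives $R\gtrapprox h$. \qed

\begin{remark}
The failure persists for moderately smooth propensity scores. Let $0<s_e\le s$, and take $\vartheta=q^{-s_e}/(8L)$ with $q$ as in Section \ref{sec:prior}. Then $\|e\|_{\mathcal C^{s_e}}\le C$, and for truncated fits \eqref{master} gives $R\gtrapprox\min\{n^{-s/p},r_n\}^{1+s_e/s}$. This exceeds $n^{-1/2}$ by a power of $n$ if $s_e<\min\{\kappa/4,\,p/2-s\}$.
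\end{remark}

\subsection{Proof of Theorem \ref{thm:jump}}

Part (i) follows from \eqref{weak}, because $\|\E\hat m-m\|=\sup_{\|w\|\le1}|\E\ip{\hat m-m}{w}|$.

For (ii), assume that the variance is finite, and use the prior $\pi$ with $h=bL$ and $\chi\equiv1$. When $m=hu$, the bias bound gives $\E\ip{\hat m}{u}\ge h\|u\|^2-b\|u\|\ge c_0h/2$. Since $\pi$ is symmetric, the average of the left side over $u$ is unchanged when $\hat m$ is replaced by $\hat f=\hat m-\E_0\hat m$. The first bound of Lemma \ref{lem:key} now yields $1\lessapprox n(h^{p/s}+n^{-2})\E_0\|\hat f\|^2$. \qed

\subsection{Proof of Theorem \ref{thm:split}}

\emph{Part (i).} Given $\D_1$, the remainder in the stated expansion has mean $\sqrt{n_2}$ times \eqref{condbias}. Its conditional variance is at most $C\sum_t\|\hat m_t-m_t\|_{\mu_t}^2$. By \eqref{weak}, its second moment is $\lessapprox n_2r_n^2+r_n^{-d/s}/n$. Both terms decay as a power of $n$, the second because $r_n^{-d/s}\le r_n^{-2}$.

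\emph{Part (ii).} Use the four models of Section \ref{sec:pf1} with $h=r_nL^{-5}$. Truncation gives $\|\hat f^{(\alpha)}\|\le CL$. By Lemmas \ref{lem:prior} and \ref{lem:key},
\[
\E\ip{\hat f^{(0)}}{u}^2\lessapprox h^{p/s},\qquad\E\ip{\hat f^{(1)}}{u}^2\lessapprox h^{p/(2s)}.
\]
Both are $o(h^2)$ because $p>4s$. By \eqref{mixed}, with probability tending to one,
\[
\max_{\alpha,\beta}|\Delta_{\alpha\beta}|\ge c_0\vartheta h/8\ge2r_nL^{-7}.
\]
The conditional standard deviation of $\hat\tau$ given $\D_1$ is at most $CL/\sqrt{n_2}=o(r_nL^{-7})$, since $\gamma<\gamma^*$. Therefore the average of $\mathbb P(|\hat\tau-\tau|\ge r_nL^{-7})$ over $u\sim\pi$ and uniform $(\alpha,\beta)$ is at least $1/4-o(1)$.

\emph{Part (iii).} We place perturbations for a sequence of sample sizes on disjoint sets. The notation $\mathbf a,q,U,V,G,F,y$ is that of Section \ref{sec:prior}.

Choose smooth functions $\zeta_j:\R\to[0,1]$, $j\ge1$, with disjoint supports in $(0,1)$. Choose them so that $\zeta_j=1$ on a neighborhood of the support of a nonzero smooth function $\chi_j:\R\to[0,1]$. Take $b_j,c_j>0$ so small that
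\[
\Xi(z_1,z_2)=\sum_jb_j\chi_j(z_1)\chi_j(z_2)
\]
has $\mathcal C^s$ norm at most one, and $\sum_jc_j\|\zeta_j\|_{\mathcal C^s}\le1/(2p)$.

Let $n^{(1)}<n^{(2)}<\cdots$ increase sufficiently fast, and let $h_j,\vartheta_j,q_j$ be the values used in part (ii) at sample size $n^{(j)}$. Draw $u_j$ independently from the corresponding priors, with cutoff $\chi_j(x_1)^2\chi_j(x_2)\chi_j(y_1)$ and radius $c_j$. Draw independent fair bits $\alpha_j,\beta_j$. Define a model as in Section \ref{sec:pf1}, but with
\[
m_1=\sum_j\alpha_jh_ju_j,\qquad w=\frac{dP_X'}{dx}=1+\sum_j\beta_j2^{-j}\vartheta_j\bar u_j .
\]
In Setting I the control density is $2w-1$. Since $3/4\le w\le5/4$, the overlap conditions hold.

We check that $m_1\in\M$. Let $\mathbf e_1$ be the first coordinate vector, and put
\begin{align*}
F_1&=x_1+\sum_{i=1}^px_i\sum_j\zeta_j(x_1)(\mathbf a^{(j)}-\mathbf e_1)_i+\sum_j\zeta_j(y_1)U_j(y_1)/q_j,\\
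F_2&=x_2+\sum_j\zeta_j(x_2)V_j(x_2,y_2,\ldots,y_d)/q_j,\qquad F_i=x_i\quad(3\le i\le d),\\
g(z)&=\sum_j\alpha_jb_j^{-2}\zeta_j(z_2)\,h_jG_j(z).
\end{align*}
By \eqref{small}, every series over $j$ here has $\mathcal C^s$ norm at most one if $n^{(j)}$ grows fast enough. On the support of the $j$th cutoff, $F$ equals the inner map of $u_j$, and $\zeta_j(F_2)=1$. Hence
\[
m_1(x)=\Xi(x_1,x_2)\,\Xi(x_1,y_1)\,g(F(x)).
\]
Since $d\ge2$, a sum or product of two functions bounded by $4$ costs one level. Adding the $p+2$ summands of $F_1$ along a binary tree shows that $m_1$ has level at most $3+\lceil\log_2(p+2)\rceil\le l$.

Now condition on all variables with index other than $j$. They add a fixed function to $m_1$ and a fixed function to $w$. Identity \eqref{mixed} remains true with $2^{-j}\vartheta_j$ in place of $\vartheta$, and Lemma \ref{lem:key} is uniform in the function added to $m_1$. The constants now depend on $j$, but they do not depend on $n^{(j)}$ or on the conditioning. Let $p_j$ be the probability, under the randomly drawn model, that $|\hat\tau-\tau|\ge r_nL^{-7}$ at $n=n^{(j)}$. If $n^{(j)}$ is large enough, the proof of (ii) gives $\E p_j\ge1/4-1/j$. By the reverse Fatou lemma, $\E\limsup_jp_j\ge1/4$. Some realization of the model therefore has $\limsup_jp_j\ge1/4$. \qed

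\section{Key lemmas and their proofs}\label{app:B}

\subsection{Selection of the features}

\begin{lemma}\label{lem:select}
For the first learner of Proposition \ref{prop:learn}, $\E\mathcal J(\hat\Phi)\lessapprox r_n^2$.
\end{lemma}

\begin{proof}
Condition on the design, and put $Q=nr_n^2=n\lambda$. Write $\mathbf Y=\mathbf m+\boldsymbol\varepsilon$ and $A=A_\Phi$. The ridge identity is
\begin{equation}\label{ridge}
\mathbf m^\top A\mathbf m=\min_\theta\Big\{\sum_{i\le n}\big(m(X_i)-\theta^\top\Phi(X_i)\big)^2+Q\|\theta\|^2\Big\}.
\end{equation}
By Proposition \ref{prop:dict}, this is $\lessapprox Q$ for some $\Phi^*\in\mathcal L$. For every $\Phi$, we have $0\preceq A\preceq I$ and $\tr(I-A)\le\min\{n/Q,\sum_jk_j\}$. In particular, $n/2\le\tr A\le n$.

Order the families so that $H_1\le\cdots\le H_N$. Let $A^{(j)}$ be the matrix in \eqref{select} formed from only the first $j$ components of $\Phi$, with $A^{(0)}=I$. The increment $M=A^{(j-1)}-A^{(j)}$ has rank at most $k_j$ and operator norm at most one. It takes at most $e^{NH_j}$ values as $\Phi$ varies. The Hanson--Wright inequality \cite{RV} gives
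\[
|\boldsymbol\varepsilon^\top M\boldsymbol\varepsilon-\sigma^2\tr M|\le C(\sqrt{k_jt}+t)
\]
with probability at least $1-2e^{-t}$. Take $t=NH_j+3L$, apply a union bound, and sum over $j$. By \eqref{budget}, with probability $1-O(n^{-2})$ and for all $\Phi$,
\[
|\boldsymbol\varepsilon^\top(I-A)\boldsymbol\varepsilon-\sigma^2\tr(I-A)|\lessapprox Q .
\]
Next, $\log|\mathcal L|\lessapprox Q$ and $\|A\mathbf m\|^2\le\mathbf m^\top A\mathbf m$. A sub-Gaussian union bound therefore gives, with probability $1-O(n^{-2})$ and for all $\Phi$,
\[
2|\mathbf m^\top A\boldsymbol\varepsilon|\le\tfrac12\mathbf m^\top A\mathbf m+CL^CQ .
\]
Finally, $W=\|\boldsymbol\varepsilon\|^2-n\sigma^2$ satisfies $|W|\lessapprox\sqrt n$ with probability $1-O(n^{-2})$. On that event,
\[
|W|\,\tr(I-A)/n\lessapprox\{\tr(I-A)\}^{1/2}\le\Big(\sum_jk_j\Big)^{1/2}\lessapprox Q .
\]
Together these bounds show that
\[
\frac{\mathbf Y^\top A\mathbf Y}{\tr A}=\sigma^2+\frac Wn+\frac{\mathbf m^\top A\mathbf m+E_\Phi}{\tr A},\qquad
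|E_\Phi|\le\tfrac12\mathbf m^\top A\mathbf m+CL^CQ .
\]
The first two terms do not depend on $\Phi$. Comparing $\hat\Phi$ with $\Phi^*$ gives $\mathbf m^\top A_{\hat\Phi}\mathbf m\lessapprox Q$. By \eqref{ridge}, some $\theta$ with $\|\theta\|\le\Lambda:=CL^C$ makes the empirical mean of $(m-\theta^\top\hat\Phi)^2$ at most $CL^Cr_n^2$.

To pass to the population norm, we use \cite[Theorem 1]{SST}, which for squared loss implies the following. Suppose that a class has empirical Rademacher complexity at most $\mathfrak R$ on every sample of size $n$, and that its losses are at most $b$. Then for $t\ge L$, with probability at least $1-e^{-t}$, every member has population loss at most twice its empirical loss plus $C(\mathfrak R^2L^3+bt/n)$.

Apply this to each class $\{\theta^\top\Phi:\|\theta\|\le\Lambda\}$, with responses $m(X_i)$. Here $\mathfrak R\le\Lambda/\sqrt n$ and $b\le(\Lambda+B)^2$, and we take $t=\log|\mathcal L|+2L\lessapprox Q$. A union bound gives $\mathcal J(\hat\Phi)\lessapprox r_n^2$ with probability $1-O(n^{-2})$. On the remaining event, $\mathcal J(\hat\Phi)\le B^2$.
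\end{proof}

\subsection{Refitting the last layer}

\begin{lemma}\label{lem:refit}
Fix a map $\Phi$ from $\X$ to the unit ball of $\R^k$, where $k\le n^C$, and let $L^2/n\le\lambda\le1$. The clipped ridge fit \eqref{refit} satisfies
\[
\E\ip{\hat m-m}{w}_\mu^2\le C\{\mathcal J(\Phi)+1/n\}\|w\|_\mu^2,\qquad
\E\|\hat m-m\|_\mu^2\le C\{\mathcal J(\Phi)+k/n\}.
\]
\end{lemma}

\begin{proof}
Before clipping, the fit is $f+g$, where $f$ is the ridge fit to the values $m(X_i)$ and $g$ is the ridge fit to the errors.

We bound $f$ by exchangeability, as in \cite{MR}. Fit noiseless data at $n+1$ independent design points with penalty $n\lambda\|\theta\|^2$ added to the sum of squares. The expected residual sum of squares is at most $(n+1)\mathcal J(\Phi)$. By the Sherman--Morrison formula, each leave-one-out residual is at most $1+1/(n\lambda)\le2$ times the corresponding residual in absolute value. Hence $\E\|f-m\|_\mu^2\le4\mathcal J(\Phi)$.

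Let $\Sigma=\int\Phi\Phi^\top d\mu$, and let $\hat\Sigma$ be its empirical version. Then $g=\theta_\varepsilon^\top\Phi$, where
$\theta_\varepsilon=(\lambda I+\hat\Sigma)^{-1}n^{-1}\sum_i\Phi(X_i)\varepsilon_i$.
Given the design, $z^\top\theta_\varepsilon$ is centered and sub-Gaussian with variance proxy at most $Cn^{-1}z^\top(\lambda I+\hat\Sigma)^{-1}z$. The matrices
\[
(\lambda I+\Sigma)^{-1/2}\{\lambda I+\Phi(X_i)\Phi(X_i)^\top\}(\lambda I+\Sigma)^{-1/2}
\]
are independent and positive semidefinite, with mean $I$ and norm at most $2/\lambda$. By the matrix Chernoff inequality \cite{Tropp}, $\lambda I+\hat\Sigma\succeq(\lambda I+\Sigma)/2$ except with probability $ke^{-n\lambda/16}\le ke^{-L^2/16}$. On the exceptional event we use $(\lambda I+\hat\Sigma)^{-1}\preceq nI$. Since $\lambda I+\Sigma\preceq2I$, it follows that
\[
\E\,\theta_\varepsilon\theta_\varepsilon^\top\preceq Cn^{-1}(\lambda I+\Sigma)^{-1}.
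\]
For $z=\int w\Phi\,d\mu$, Bessel's inequality gives $z^\top(\lambda I+\Sigma)^{-1}z\le\|w\|_\mu^2$. Thus $\E\ip gw_\mu^2\le C\|w\|_\mu^2/n$ and $\E\|g\|_\mu^2\le Ck/n$.

Clipping is 1-Lipschitz and $|m|\le B$, so
\[
|\hat m-m-g|\le|f-m|+|g|\mathbf 1\{|g|>1\}.
\]
Each $g(x)$ has variance proxy at most $C/(n\lambda)\le C/L^2$. The last term therefore has second moment $O(e^{-cL^2})$, and both bounds follow.
\end{proof}

\subsection{A random composite function}\label{sec:prior}

Fix a cutoff $\chi:\X\to[0,1]$ with $\|\chi\|>0$, and a radius $0<c_*\le1/(2p)$. Constants below may depend on these choices. For $n^{-1}\le h\le r_nL^{-5}$, put
\[
q=\lfloor(hL^2)^{-1/s}\rfloor,\qquad k=q^d,\qquad J=\lfloor(q/L^3)^{1/s}\rfloor .
\]
Let $H=1$ in the shallow case and $H=J^d$ in the deep case. Since $d\le2s$ and $\kappa\le4s$,
\begin{equation}\label{kH}
\sqrt{kH}\ge c\,h^{-\kappa/(2s)}L^{-7}.
\end{equation}
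All random ingredients below are independent.

The outer function is the trigonometric polynomial
\[
G(z)=\sqrt{2/k}\sum_{\nu\in\{q+1,\ldots,2q\}^d}\cos(\nu^\top z+\xi_\nu),\qquad\xi_\nu\sim\mathrm{Unif}[0,2\pi].
\]
Let $\mathbf a$ be uniform on $\mathbf e_1+[-c_*,c_*]^p$. In the shallow case, the inner map is $F(x)=(\mathbf a^\top x,x_2,\ldots,x_d)$.

In the deep case, write $y=(x_{d+1},\ldots,x_{2d})$. Fix a smooth $\varphi:\R\to[0,1]$ that equals one on $[0,1]$ and vanishes outside $[-1,2]$. Define
\[
U(z)=\sum_{i=0}^{J-1}\omega_i'\varphi(Jz-i),\qquad
V(z_1,\ldots,z_d)=\sum_{i\in\{0,\ldots,J-1\}^d}\omega_i\prod_{j=1}^d\varphi(Jz_j-i_j),
\]
where each coefficient is a sum of $\lceil L^2\rceil$ independent $\mathrm{Unif}[-1,1]$ variables. The characteristic function of a coefficient is at most $(\sin1)^{L^2}$ in modulus on $[1,2]$. The inner map is
\[
F_1=\mathbf a^\top x+U(y_1)/q,\qquad F_2=x_2+V(x_2,y_2,\ldots,y_d)/q,\qquad F_i=x_i\quad(i\ge3),
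\]
where only $F_1$ is present if $d=1$. In both cases, put $u=\chi\cdot G(F)$ and $\bar u=u-\int u$.

\begin{lemma}\label{lem:prior}
For every deterministic function $v$ and every $t\ge2$,
\[
\E\ip uv^2\le Cq^{-p}\|v\|^2,\qquad\big(\E|\ip uv|^t\big)^{1/t}\le\frac{Ct\|v\|_\infty}{\sqrt{kH}} .
\]
\end{lemma}

\begin{proof}
Put $c_\nu=\int\chi ve^{\mathrm i\nu^\top F}$ and $R^2=\sum_\nu|c_\nu|^2$. Given $F$, the variable $\ip uv$ has variance $R^2/k$. By Hoeffding's lemma, it is conditionally sub-Gaussian with variance proxy $2R^2/k$.

Given $U$ and $V$, the number $c_\nu$ is the Fourier transform at $\nu_1\mathbf a$ of a function that has modulus at most $|v|$ and does not depend on $\mathbf a$. The density of $\nu_1\mathbf a$ is at most $Cq^{-p}$. Plancherel's identity gives $\E|c_\nu|^2\le Cq^{-p}\|v\|^2$, which proves the first bound.

For the second, let $\|v\|_\infty\le1$ and fix $\mathbf a$. It suffices to prove that
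\begin{equation}\label{Rmom}
(\E R^t)^{1/t}\le C\sqrt{t/H}.
\end{equation}
For fixed $x_{d+1},\ldots,x_p$, the map $x_{1:d}\mapsto F(x)$ is triangular and injective. Its Jacobian is at least $1/4$, and its image lies in $[-1,2]^d$. For a complex vector $f=(f_\nu)$, put $P_f(z)=\sum_\nu f_\nu e^{\mathrm i\nu^\top z}$. A change of variables and Parseval's identity give $\int|P_f(F)|^2dx_{1:d}\le C\|f\|^2$. By duality, the vector
\[
W(x_{d+1},\ldots,x_p)=\Big(\int\chi ve^{\mathrm i\nu^\top F}dx_{1:d}\Big)_\nu
\]
has norm at most $C$. Hence $R=\|\int W\|\le C$, which proves \eqref{Rmom} in the shallow case. The deep case takes three steps.

\emph{Step 1: decorrelation.} Suppose that two points $x,x'$ satisfy $|y_j-y_j'|>2/J$. Then some bump equals one at $x$ and zero at $x'$. It is a bump of $U$ if $j=1$, and a bump of $V$ if $j\ge2$. Averaging over its coefficient shows that $e^{\mathrm i\nu^\top(F(x)-F(x'))}$ has mean at most $(\sin1)^{L^2}$ in modulus. Expand $R^2$ as a double integral of inner products of $W$. Such pairs contribute at most $k(\sin1)^{L^2}$ in expectation, and the other pairs have measure at most $CJ^{-d}$. Thus $\E R^2\le C/H$.

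Let $W_1(y_1)$ be the integral of $W$ over all its arguments except $y_1$. The same argument, using only $V$, gives
\begin{equation}\label{W1}
\E_V\|W_1(y_1)\|^2\le CJ^{-(d-1)}\qquad\text{for every $y_1$ and every $U$.}
\end{equation}

\emph{Step 2: concentration in $U$.} Put $S=(\E_VR^2)^{1/2}$, so that $S=R$ if $d=1$. Changing one coefficient of $U$ changes $W_1$ only on an interval of length $3/J$. By Minkowski's inequality and \eqref{W1}, it changes $S$ by at most $CJ^{-(d+1)/2}$. The squares of these $J$ bounds sum to at most $C/H$. Since $\E S\le C/\sqrt H$, the bounded differences inequality gives $(\E S^t)^{1/t}\le C\sqrt{t/H}$.

\emph{Step 3: concentration in $V$ when $d\ge2$.} Fix $U$. We use \cite[Theorem 6.7]{BLM}: if $R$ is a function of independent variables, $R_i$ is its infimum over the $i$th variable, and $\sum_i(R-R_i)^2\le v_*$, then $\mathbb P(R>\E R+z)\le e^{-z^2/(2v_*)}$ for $z>0$.

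Choose a unit vector $f$ with $R=\mathrm{Re}\int\chi vP_f(F)$. Let $D_i\subset\X$ be the support of the $i$th bump of $V$. If changing $\omega_i$ turns $F$ into $F'$, then $R$ decreases by at most $\int_{D_i}(|P_f(F)|+|P_f(F')|)$. Since $|V|/q\le1/J$, both maps send $D_i$ into the slab
\[
Z_i=\{z\in[-1,2]^d:|Jz_2-i_1|\le3\}.
\]
The set $D_i$ has measure at most $CJ^{-d}$, and it restricts each of $y_2,\ldots,y_d$ to an interval of length $3/J$. The Cauchy--Schwarz inequality and the change of variables above give
\[
(R-R_i)^2\le CJ^{-d}J^{-(d-1)}\int_{Z_i}|P_f|^2 .
\]
Each point lies in at most $7J^{d-1}$ of the slabs, so $\sum_i(R-R_i)^2\le C/H$. As $\E_VR\le S$, we obtain $\mathbb P(R>S+z\mid U)\le e^{-cHz^2}$. With Step 2, this proves \eqref{Rmom}.
\end{proof}

\emph{The prior $\pi$.} We have $\E\|u\|^2=\|\chi\|^2$ and $\E\|u\|^4\le3$, while $\E(\int u)^2\to0$ by Lemma \ref{lem:prior}. Hoeffding's inequality on a grid of polynomial size gives $\mathbb P(\|G\|_\infty>L)\to0$. By the Paley--Zygmund inequality, the event
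\[
\{\|G\|_\infty\le L,\ \|\bar u\|^2\ge c_0\},\qquad c_0=\|\chi\|^2/4,
\]
has probability at least $c$. Let $\pi$ be the law of $u$ conditioned on this event. It is invariant under $u\mapsto-u$, and Lemma \ref{lem:prior} remains true under $\pi$ with larger constants.

Bernstein's inequality for trigonometric polynomials gives $\|G\|_{\mathcal C^s}\le Cq^sL$ under $\pi$. The $\mathcal C^s$ norms of $U$ and $V$ are at most $CL^2J^s$. Therefore
\begin{equation}\label{small}
\|hG\|_{\mathcal C^s}+\|U/q\|_{\mathcal C^s}+\|V/q\|_{\mathcal C^s}\le C/L .
\end{equation}
It follows that $hu\in\M$ when $\chi\equiv1$. In the shallow case, $hu\in\M_0$. In the deep case with $d\ge2$, each $F_i$ is in $\M_0$, so $hu\in\M_1$. In the deep case with $d=1$, we have $K\ge2$, so $F_1\in\M_1$ and $hu\in\M_2$.

\subsection{Correlation of an arbitrary fit with the random function}

The next lemma combines the second moment method of nonparametric testing \cite{IS} with a change of expectation of the kind used in \cite{DS}. The likelihood ratio is weighted by $u$ or by $u\otimes u$, and this brings in the ambient dimension.

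\begin{lemma}\label{lem:key}
Let $u\sim\pi$. Observe $Y_i=m^\circ(X_i)+hu(X_i)+\varepsilon_i$ for $i\le n$, with uniform design, standard normal errors and a fixed function $m^\circ$. Let $\hat f$ be any function-valued statistic, possibly using independent randomization. Write $\E_0$ for expectation when $hu$ is absent. Uniformly in $m^\circ$ and in $n^{-1}\le h\le r_nL^{-5}$,
\[
\big(\E\ip{\hat f}{u}\big)^2\lessapprox nh^2(h^{p/s}+n^{-2})\,\E_0\|\hat f\|^2,\qquad
\big(\E\ip{\hat f}{u}^2\big)^2\lessapprox h^{p/s}\,\E_0\|\hat f\|^4 .
\]
\end{lemma}

\begin{proof}
Let $Z_u$ be the likelihood ratio relative to the model without $hu$. Let $u'$ be an independent copy of $u$, and put
\[
\rho=\ip{u}{u'},\qquad\Gamma=\E_0Z_uZ_{u'}=\Big(\int e^{h^2uu'}\Big)^n .
\]
For $j=1,2$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{CS}
\big(\E\ip{\hat f}{u}^j\big)^2=\Big(\E_0\big\langle\hat f^{\otimes j},\E_\pi[Z_uu^{\otimes j}]\big\rangle\Big)^2\le\E_0\|\hat f\|^{2j}\cdot\E[\rho^j\Gamma].
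\end{equation}

Apply Lemma \ref{lem:prior} conditionally on $u'$, which is bounded by $L$. This gives $\E\rho^2\lessapprox h^{p/s}$. By \eqref{kH} and the identity $nr_n^{2+\kappa/(2s)}=1$, it also gives
\[
\big(\E|nh^2\rho|^t\big)^{1/t}\le Ct(h/r_n)^{2+\kappa/(2s)}L^8\le CtL^{-2},\qquad t\ge2 .
\]
Hence $\mathbb P(nh^2|\rho|>z)\le Ce^{-cL^2z}$. Splitting according to whether $nh^2|\rho|\le1$, and using $|\rho|\le L^2$, we obtain
\begin{equation}\label{tilt}
\E\big[|\rho|^je^{nh^2|\rho|}\big]\le C\,\E|\rho|^j+CL^4e^{-cL^2}\lessapprox h^{jp/(2s)},\qquad j=1,2 .
\end{equation}

Write $\Gamma=(\Gamma_0+\Gamma_1)^n$, where $\Gamma_0=\int\cosh(h^2uu')$ and $\Gamma_1=\int\sinh(h^2uu')$. Since $\kappa\le4s$, we have $nh^4L^4\le1$. Thus $1\le\Gamma_0\le1+1/n$ and $|\Gamma_1|\le h^2|\rho|+h^6L^6$, so that
\[
(\Gamma_0+|\Gamma_1|)^n\le Ce^{nh^2|\rho|}.
\]
By \eqref{tilt}, $\E[\rho^2\Gamma]\lessapprox h^{p/s}$. With \eqref{CS}, this proves the second bound.

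Replacing $u'$ by $-u'$ changes the signs of $\rho$ and $\Gamma_1$ and leaves $\Gamma_0$ fixed. Therefore
\begin{align*}
\E[\rho\Gamma]&=\tfrac12\E\big[\rho\{(\Gamma_0+\Gamma_1)^n-(\Gamma_0-\Gamma_1)^n\}\big]
\le Cn\,\E\big[|\rho||\Gamma_1|e^{nh^2|\rho|}\big]\\
&\lessapprox nh^2\big(h^{p/s}+h^4h^{p/(2s)}\big)\le2nh^2(h^{p/s}+h^8).
\end{align*}
Since $h^8\le n^{-2}$, the first bound follows from \eqref{CS}.
\end{proof}

\end{document}
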